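# Uniform measures on unknown submanifolds: minimax rates for Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the uniform measure on an unknown closed $d$-dimensional submanifold of regularity $\beta+1$, for the Hölder Integral Probability Metrics (IPMs) of smoothness $\gamma>0$. When the measure also has an unknown $\beta$-smooth density, the minimax rate for $\gamma\ge1$ is the same as on a known manifold, so the cost of the geometry is hidden. We determine this cost for every $\gamma$, up to logarithmic factors, provided $d\ge4$ or $\beta\ge3/2$. It depends both on the position of the manifold and on the area stored in corrugations finer than the spacing of the sample. In particular, the rate $n^{-1/2}$ can be improved by a power of $n$ for some $\gamma$ if and only if $d<2(1+\sqrt5)\beta$. One estimator attains the rates for all $\gamma$ simultaneously.

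**Keywords:** integral probability metrics, manifold data, volume measure, distribution estimation, minimax rate.

## 1 Introduction

Measures carried by different submanifolds are typically mutually singular, so they are usually compared through test functions. This leads to the Integral Probability Metrics of Müller (1997), and in particular to the Hölder IPMs
$$d_\gamma(\mu,\nu)=d_{\mathcal H_1^\gamma}(\mu,\nu):=\sup_{\|f\|_{\mathcal H^\gamma(\mathbb R^p)}\le1}\int f\,d(\mu-\nu),\qquad\gamma>0 .$$
For probability measures on a bounded set, $d_1$ is equivalent to the Wasserstein distance $W_1$.

Suppose that $n$ points are drawn from a $\beta$-smooth density on an unknown $d$-dimensional submanifold of regularity $\beta+1$. Tang and Yang (2023) proved that the minimax rate for $d_\gamma$ is, up to logarithms,
$$n^{-\frac{(\beta+1)\gamma}{d}}\vee n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-\frac12}.\tag{1}$$
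Stéphanovitch (2024), extending Stéphanovitch, Aamari and Levrard (2023), reached this rate for all $\gamma\ge1$ with a single estimator. His main tool is the inequality $d_\gamma\lesssim d_\eta^{(\beta+\gamma)/(\beta+\eta)}$, valid up to logarithms for $1\le\gamma\le\eta$. Its proof splits an IPM into a distance between manifolds and a distance between densities. The two parts obey the same inequality, and his example of the uniform measure on an oscillating circle shows that the first part saturates it.

Yet for $\gamma\ge1$ only the density is visible in (1). This suggests a question: *what is the statistical cost of the manifold alone?* In other words, how well can the measure be estimated when it is known to be uniform on its unknown support?

The closest result is due to Divol (2022, Theorem 3.7). Building on Aamari and Levrard (2019), he estimates the normalized volume measure in Wasserstein distance at the rate $(\log n/n)^{(\beta+1)/d}$ for integer $\beta$, even under nonuniform sampling. This is minimax up to logarithms. For $\gamma>1$, the best bound we know of in the literature is the smaller of his rate and (1).

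The interpolation inequality suggests the answer $n^{-(\beta+\gamma)/d}$. We show that this is correct only up to a critical value of $\gamma$. A fine corrugation barely moves a manifold, but it adds area, and a smooth test function sees that area. The sample reveals it in two competing ways: through the number of points in a region, and through the slopes between unusually close points. This competition produces new exponents.

Several ingredients have a history.

- Correcting a pilot estimate with fresh random points goes back to Bakhvalov (1959); see Leluc et al. (2023) for a recent version.
- Gayraud (1997) and Baldin and Reiß (2016) debias estimators of the volume of a full-dimensional support.
- Second-order U-statistics, and exponents with denominator $4\beta+d$, are classical for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008).
- The quadratic quantity estimated here is a version of the tilt excess of Allard (1972).

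Section 2 states the results, and Section 3 presents the main steps of the proofs. Section 4 builds the estimator, and Section 5 illustrates the new exponents. The technical proofs occupy the two appendices.

## 2 Preliminaries and main results

### 2.1 Setting

Fix integers $1\le d<p$ and real numbers $\beta\ge1$, $K>1$. For $\eta>0$, the norm $\|f\|_{\mathcal H^\eta}$ is the sum of the sup norms of $\nabla^jf$ for $j\le m:=\lceil\eta\rceil-1$, plus the $(\eta-m)$-Hölder constant of $\nabla^mf$. The ball of radius $K$ for this norm is $\mathcal H^\eta_K$.

**Definition 1.** The class $\mathcal C$ consists of the nonempty compact $d$-dimensional submanifolds $\mathcal M\subset\overline B{}^p(0,K)$ without boundary that have the following property. For each $z\in\mathcal M$, the set $\mathcal M-z$ coincides in the open ball $B^p(0,K^{-1})$ with the graph of a map in $\mathcal H^{\beta+1}_K(T_z\mathcal M,T_z\mathcal M^\perp)$.

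Up to the value of $K$, this is the manifold condition of Stéphanovitch (2024). We take $K\ge K_0$, for a large enough constant $K_0(p,d,\beta)$.

Write $\mathrm{vol}_{\mathcal M}$ for the volume measure, $V_{\mathcal M}$ for its mass, and $\mu_{\mathcal M}=\mathrm{vol}_{\mathcal M}/V_{\mathcal M}$. We study
$$\mathfrak R_n(\gamma):=\inf_{\hat\mu}\sup_{\mathcal M\in\mathcal C}\mathbb E\,d_\gamma(\hat\mu,\mu_{\mathcal M}),$$
where $\hat\mu$ is a probability measure computed from $n$ independent points of law $\mu_{\mathcal M}$.

The positive constants $c,C$ depend on $p,d,\beta,K$, and also on $\gamma$ in statements about $d_\gamma$. We always assume that $n$ is large enough.

On $\mathcal C$ we have $V_{\mathcal M}\asymp1$, and $\mathrm{vol}_{\mathcal M}(B^p(z,s))\asymp s^d$ for $z\in\mathcal M$ and $s\le1$. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact for the Hausdorff distance and $\mathcal M\mapsto\mathrm{vol}_{\mathcal M}$ is weakly continuous. The selections below can therefore be made measurably.

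### 2.2 Main results

Set
$$\kappa=\frac{2\beta}{4\beta+d},\qquad\lambda=\frac{4\beta(4\beta+d)}{d^2},\qquad
q(\gamma)=\begin{cases}\dfrac{2\beta}d+\kappa&\text{if }\lambda\ge1,\\[2mm]
\Big(\dfrac\lambda2+(1-\lambda)\dfrac\gamma d\Big)\wedge\dfrac12&\text{if }\lambda<1,\end{cases}$$
and
$$a(\gamma)=\min\Big\{\frac{(\beta+1)\gamma}d,\ \frac{\beta+\gamma}d,\ \frac12+\frac{\beta+1}d,\ q(\gamma)\Big\}.\tag{2}$$

**Theorem 1.** *There is an estimator $\hat{\mathcal M}\in\mathcal C$, not depending on $\gamma$, such that for every $\gamma>0$,*
$$\sup_{\mathcal M\in\mathcal C}\mathbb E\,d_\gamma(\mu_{\hat{\mathcal M}},\mu_{\mathcal M})\le C(\log n)^{C}n^{-a(\gamma)}.$$

**Theorem 2.** *Suppose that $d\ge4$ or $\beta\ge3/2$. Then for every $\gamma>0$,*
$$\mathfrak R_n(\gamma)\ge c(\log n)^{-C}n^{-a(\gamma)}.$$

For $\gamma\le1$ the exponent is $(\beta+1)\gamma/d$, in agreement with Divol's result. For $\gamma\ge1$ there are three ranges of dimensions.

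| Dimension | Exponent $a(\gamma)$ for $\gamma\ge1$ |
|---|---|
| $d^2\le2(\beta-1)(4\beta+d)$ | $\frac{\beta+\gamma}d\wedge\big(\frac12+\frac{\beta+1}d\big)$ |
| $2(\beta-1)(4\beta+d)<d^2\le4\beta(4\beta+d)$ | $\frac{\beta+\gamma}d\wedge\big(\frac{2\beta}d+\frac{2\beta}{4\beta+d}\big)$ |
| $d^2>4\beta(4\beta+d)$ | $\frac{\beta+\gamma}d\wedge\big(\frac\lambda2+(1-\lambda)\frac\gamma d\big)\wedge\frac12$ |

For $\gamma>1$, Theorem 1 improves on both (1) and Divol's rate by a power of $n$. The only exception is $\lambda\le1$ with $\gamma\ge d/2$, where Theorem 2 rules out such an improvement.

**Corollary 3.** *For any $d\ge1$ and $\beta\ge1$, there exist $\gamma,t>0$ with $\mathfrak R_n(\gamma)=O(n^{-1/2-t})$ if and only if $d<2(1+\sqrt5)\beta$.*

*Proof.* The condition is equivalent to $\lambda>1$. We have
$$\frac{2\beta}d=\lambda\Big(\frac12-\kappa\Big).\tag{3}$$
If $\lambda>1$, this gives $q>1/2$, so $a(\gamma)>1/2$ for large $\gamma$. If $\lambda\le1$, then $d\ge7$ and $a\le1/2$, and Theorem 2 applies. ∎

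### 2.3 Wavelets and additional notation

Take a tensorized Daubechies basis of $L^2(\mathbb R^p)$ with regularity larger than $\beta+d+1$. Let $\Psi_j$ be the set of its elements of level $j\ge0$, normalized as $\psi(2^j\cdot-w)$. The scaling functions are included in $\Psi_0$.

For a signed measure $\sigma$, put $\Delta_j(\sigma)=\sum_{\psi\in\Psi_j}|\int\psi\,d\sigma|$. This is at most $C\|\sigma\|_{\rm TV}$. With our normalization, the level-$j$ coefficients of a function in $\mathcal H_1^\gamma$ are $O(2^{-j\gamma})$ (Giné and Nickl, 2016, Section 4.3). Hence
$$d_\gamma(\mu,\nu)\le C\sum_{j\ge0}2^{-j\gamma}\Delta_j(\mu-\nu),\qquad0<\gamma\le1+d/2.\tag{4}$$
Larger values of $\gamma$ need no separate upper bound, because $a$ is constant on $[1+d/2,\infty)$ and $d_\gamma\le Cd_{1+d/2}$ there.

We write $k=\lceil\beta\rceil$ and $N_s=ns^d$. We also fix an even smooth kernel $\phi$, supported in $B^d(0,1)$, which reproduces polynomials of degree at most $k$. Set $\phi_t=t^{-d}\phi(\cdot/t)$.

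## 3 Walk-through of the proofs

### 3.1 The error at a given scale

Both theorems are proved scale by scale. For $n^{-1/d}\le s\le1$, define
$$e_1(s)=\frac{n^{-(\beta+1)/d}}{s}N_s^{-1/2},\qquad e_2(s)=N_s^{-1/2}\wedge n^{-2\beta/d}N_s^{-\kappa},\qquad e=e_1+e_2 .$$
For $s<n^{-1/d}$, set $e(s)=1\wedge(n^{-(\beta+1)/d}/s)$. The term $e_1$ accounts for the position of the manifold, and $e_2$ for its area.

**Lemma 4.** *We have*
$$\sup_{n^{-1/d}\le s\le1}s^\gamma e_2(s)=n^{-\frac{2\beta+\gamma}d}\vee n^{-q(\gamma)},\qquad\sup_{0<s\le1}s^\gamma e(s)\asymp n^{-a(\gamma)}.$$

*Proof.* The supremum of a piecewise power function is read at its endpoints and breakpoints. The range $s<n^{-1/d}$ gives the first two terms of (2), and $e_1$ gives the second and third. By (3), the two expressions in $e_2$ cross at $N_s=n^\lambda$. It remains to evaluate $s^\gamma e_2(s)$ at $N_s=1$, at $N_s=n$ and, if $\lambda<1$, at $N_s=n^\lambda$. ∎

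### 3.2 A smooth pilot surface

For the upper bound we may assume that there are two independent samples, $X_1,\dots,X_n$ and $X'_1,\dots,X'_n$. Let $h=(C_0\log n/n)^{1/d}$. Let $\mathcal C_n$ be the set of $\mathcal N\in\mathcal C$ that contain $\{X_1,\dots,X_n\}$ and lie within distance $h$ of this set.

For $C_0$ large, a covering argument gives
$$\mathbb P(\mathcal M\notin\mathcal C_n)\le Ch^{-d}e^{-cnh^d}\le n^{-\beta-2}.$$
This event is negligible, since $d_\gamma\le2$. We condition on a first sample for which $\mathcal M\in\mathcal C_n$, and write $\mathbb E'$ for the expectation over the second sample.

**Lemma 5.** *There is a constant $\tau\in(0,1/2)$ with the following property. For each $i$, one can compute from the first sample Euclidean coordinates centered at $X_i$ and a smooth map $\hat g:\mathbb R^d\to\mathbb R^{p-d}$ such that:*

*(i) $\|\nabla\hat g\|_\infty\le C$, and $\|\nabla^j\hat g\|_\infty\le C_jh^{2-j}$ for $j\ge2$.*

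*(ii) Every $\mathcal N\in\mathcal C_n$ coincides in $B^p(0,6\tau)$ with the graph of a map $g\in\mathcal H_C^{\beta+1}(B^d(0,6\tau))$. This map satisfies $\|\nabla g\|_\infty\le1/10$ and*
$$\|(g-\hat g)(h\,\cdot)\|_{\mathcal H^{\beta+1}(B^d(0,5\tau/h))}\le Ch^{\beta+1}.$$

Section A.1 contains the proof. Choose a maximal $\tau/2$-separated subset $(z_l)$ of the first sample; it has at most $C$ points. Take smooth functions $\chi_l$, supported in $B^p(z_l,2\tau)$ and with bounded derivatives, whose sum is $1$ on $\bigcup_lB^p(z_l,\tau)$. Integrals are estimated patch by patch, so the pilot surfaces need not be glued.

### 3.3 A second-order correction of the volume measure

To second order, the volume measures of the pilot surface and of $\mathcal M$ differ by two terms. One is an integral of a known function of the position. The other is quadratic in the angle between the tangent spaces, and we estimate it from difference quotients at close pairs of points.

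Tangent spaces have regularity $\beta$ only. The next lemma shows that, after integration, the bias behaves as if they had regularity $2\beta$.

**Lemma 6.** *Let $f\in\mathcal H_C^\beta(\mathbb R^d,\mathbb R^m)$, let $F:\mathbb R^{3m}\to\mathbb R$ be smooth, and let $|w|\le1$. Let $\chi$ be smooth and supported in a ball of radius $R\ge1$. Define*
$$A_tf(x)=\Big(f(x),\,f(x+tw),\,\int_0^1f(x+\theta tw)\,d\theta\Big),\qquad I(t)=\int\chi\,F(A_tf)\,dx .$$
*Then for $0<\rho\le1$,*
$$\Big|\sum_{j=0}^{2k}(-1)^j\binom{2k}jI(j\rho)\Big|\le CR^d\rho^{2\beta}.$$
*The constant depends on $F$ and $\chi$ only through bounds on their derivatives of order at most $2k+1$, taken on a bounded set in the case of $F$.*

Call $\varphi$ a *test function at scale $s$* if $\|\nabla^j\varphi\|_\infty\le Cs^{-j}$ for $j\le k$ and $\operatorname{supp}\varphi\cap B^p(0,K+1)$ has diameter at most $Cs$. Examples are the elements of $\Psi_j$, at scale $2^{-j}$, and the constant $1$, at scale $1$. Put
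$$\varepsilon(s)=\frac{h^{\beta+1}}sN_s^{-1/2}+h^{2\beta}N_s^{-\kappa}.$$

**Proposition 7.** *Let $\varphi$ be a test function at scale $s\in[h,1]$. There are statistics $\hat A,\hat B,\hat Q$, with $|\hat B|+|\hat Q|\le Ch^\beta s^d$, such that the residual*
$$R_{\mathcal N}(\varphi):=\int\varphi\,d\mathrm{vol}_{\mathcal N}-\hat A-V_{\mathcal N}\hat B-V_{\mathcal N}^2\hat Q$$
*satisfies $\mathbb E'|R_{\mathcal M}(\varphi)|\le Cs^d\varepsilon(s)$ at the true manifold $\mathcal M$.*

These two results are proved in Sections A.2 and A.3.

### 3.4 The lower bounds

**Proposition 8.** *In every dimension,*
$$\mathfrak R_n(\gamma)\ge c\Big(n^{-\frac{(\beta+1)\gamma}d}\vee n^{-\frac{\beta+\gamma}d}\vee n^{-\frac12-\frac{\beta+1}d}\Big).$$

This follows from the usual construction with bumps in regions that contain no data (Section B.2). The term $q(\gamma)$ requires more.

**Proposition 9.** *If $d\ge4$, then $\mathfrak R_n(\gamma)\ge c(\log n)^{-C}s^\gamma e_2(s)$ for every $s\in[n^{-1/d},1]$.*

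The proof, in Sections B.3 and B.4, compares two random corrugations. They have the same law at any fixed point but different areas. Since the observations are noiseless, we hide the corrugations under a smooth Gaussian perturbation of the manifold. The law of the sampling locations also depends on the random surface, and the likelihood has to account for this.

*Proof of Theorem 2.* For $d\ge4$, combine Propositions 8 and 9 with Lemma 4. If $d\le3$ and $\beta\ge3/2$, then $d^2\le6+d\le2(\beta-1)(4\beta+d)$. In that case $q(\gamma)\ge\frac12+\frac{\beta+1}d$, and Proposition 8 suffices. ∎

## 4 One estimator for all the IPMs

### 4.1 The estimator

For $2^{-j}\ge h$, let $\Psi_j'\subset\Psi_j$ consist of the wavelets whose support is within distance $h$ of the first sample. There are at most $C2^{jd}$ of them. The other wavelets vanish on every $\mathcal N\in\mathcal C_n$.

Let $\mu_n$ be the empirical measure of the second sample. Define
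$$\mathcal D(\mathcal N)=\frac{|R_{\mathcal N}(1)|}{\varepsilon(1)}+\sum_{j:\,2^{-j}\ge h}\Bigg(\sum_{\psi\in\Psi'_j}\frac{|R_{\mathcal N}(\psi)|}{\varepsilon(2^{-j})}+N_{2^{-j}}^{1/2}\,\Delta_j(\mu_{\mathcal N}-\mu_n)\Bigg),$$
and choose
$$\hat{\mathcal M}\in\operatorname*{arg\,min}_{\mathcal N\in\mathcal C_n}\mathcal D(\mathcal N).$$
The construction can be undefined only when $\mathcal M\notin\mathcal C_n$. In that case we return a fixed element of $\mathcal C$.

*Proof of Theorem 1.* Write $\mathcal D=\mathcal D(\mathcal M)$, $V=V_{\mathcal M}$ and $\hat V=V_{\hat{\mathcal M}}$. For $s=2^{-j}\ge h$,
$$\mathbb E'\Delta_j(\mu_{\mathcal M}-\mu_n)\le Cs^{-d}(s^d/n)^{1/2}=CN_s^{-1/2}.$$
Together with Proposition 7, this gives $\mathbb E'\mathcal D\le C\log n$. By construction, $\mathcal D(\hat{\mathcal M})\le\mathcal D$.

*Scales $s\ge h$.* Subtracting the two residuals gives, for a test function at scale $s$,
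$$\Big|\int\varphi\,d(\mathrm{vol}_{\hat{\mathcal M}}-\mathrm{vol}_{\mathcal M})\Big|\le|R_{\hat{\mathcal M}}(\varphi)|+|R_{\mathcal M}(\varphi)|+Ch^\beta s^d|\hat V-V|.\tag{5}$$
For $\varphi=1$, the last term can be absorbed on the left. Thus $|\hat V-V|\le4\mathcal D\varepsilon(1)$.

Now sum (5) over $\Psi_j'$, use $\varepsilon(1)\le\varepsilon(s)$, and normalize the measures. This yields $\Delta_j(\mu_{\hat{\mathcal M}}-\mu_{\mathcal M})\le C\mathcal D\varepsilon(s)$. The triangle inequality through $\mu_n$ bounds the same quantity by $2\mathcal DN_s^{-1/2}$.

*Scales $s<h$.* By Lemma 5, in each patch $\hat{\mathcal M}$ and $\mathcal M$ are graphs whose heights differ by $O(h^{\beta+1})$ and whose area elements differ by $O(h^\beta)$. In particular, $|\hat V-V|\le Ch^\beta$. Moreover,
$$\sum_{\psi\in\Psi_j}|\psi|\le C,\qquad\sum_{\psi\in\Psi_j}|\psi(z)-\psi(z')|\le\frac{C|z-z'|}s .$$
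Since $h^\beta\le h^{\beta+1}/s$, it follows that $\Delta_j(\mu_{\hat{\mathcal M}}-\mu_{\mathcal M})\le C\big(1\wedge(h^{\beta+1}/s)\big)$.

*Conclusion.* At every level we have obtained
$$\mathbb E'\Delta_j(\mu_{\hat{\mathcal M}}-\mu_{\mathcal M})\le C(\log n)^Ce(2^{-j}).$$
Insert this in (4). The levels with $2^{-j}\le n^{-(\beta+1)/d}$ form a geometric series. There are $O(\log n)$ other levels, and Lemma 4 bounds each of them. ∎

### 4.2 Discussion

The first two terms of (2) match the interpolation inequality of Stéphanovitch (2024, Corollary 11), whose exponent can be written as
$$\frac{(\beta+1)\gamma\wedge(\beta+\gamma)}{(\beta+1)\eta\wedge(\beta+\eta)}.$$
As long as these terms determine $a(\eta)$, that inequality transfers optimality from $d_\eta$ to all $d_\gamma$ with $\gamma<\eta$, including $\gamma<1$. For larger $\eta$ the transfer loses a power of $n$. That paper also asks whether one estimator can be optimal for every $\gamma>0$. Theorems 1 and 2 give a positive answer in the uniform model.

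The rates are unchanged for measures proportional to $f\,\mathrm{vol}_{\mathcal M}$, where $f$ is a known positive smooth function on $\mathbb R^p$. Indeed, rejection sampling converts either model into the other, and reweighting by $f$ or $1/f$ is Lipschitz for $d_\gamma$ on probability measures carried by a fixed ball.

Our result is incomplete when $d\le3$ and $\beta<3/2$. There, Theorem 1 and Proposition 8 still match for $\gamma\le\beta+d\kappa$, but we do not claim that the term $q(\gamma)$ is sharp. The estimator also requires $d$, $\beta$ and $K$, and we make no claim about its computational cost.

## 5 An example to illustrate the term $e_2$

This section is heuristic and is not used in the proofs. Take a bump function $b$ and consider the graph of
$$g(x)=r^{\beta+1}\,b(x/s)\sin(x^{(1)}/r),\qquad r=\rho\,n^{-1/d}\ll s,$$
where $x^{(1)}$ is the first coordinate of $x$. The $\mathcal H^{\beta+1}$ norm of $g$ is bounded. Averaged over one period, the area element is about
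$$1+\tfrac14r^{2\beta}b(x/s)^2 .$$
For the oscillating circle of Stéphanovitch (2024, Section 5), the amplitude is constant, so normalization removes this excess. With a varying amplitude, the corrugation imitates a density perturbation of height $r^{2\beta}$ and width $s$.

There are two ways to detect it from the $N_s$ points of the region.

- **Counting points** succeeds when $r^{2\beta}\gg N_s^{-1/2}$.
- **Comparing close points** uses the roughly $N_s\rho^d$ pairs at distance $r$. The slope of the underlying manifold is uncertain by $n^{-\beta/d}$, so each pair sees a relative change $\rho^{2\beta}$ in squared slope. Detection succeeds when $N_s\rho^{d+4\beta}\gg1$, that is, when $r^{2\beta}\gg n^{-2\beta/d}N_s^{-\kappa}$.

The smaller of the two thresholds is $e_2(s)$. Pairs are better in regions with fewer than $n^\lambda$ points, and counting is better in larger ones.

For instance, if $\beta=1$ and $d=8$, then
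$$a(\gamma)=\frac\gamma4\wedge\frac{1+\gamma}8\wedge\Big(\frac38+\frac\gamma{32}\Big)\wedge\frac12,$$
with transitions at $\gamma=1$, $8/3$ and $4$.

## Appendix A. Proofs for the upper bound (Sections 3.2 and 3.3)

### A.1 Proof of Lemma 5

Select $\mathcal M_0\in\mathcal C_n$. Choose coordinates with $X_i=0$ and $T_0\mathcal M_0=\mathbb R^d\times\{0\}$. Let $g_0$ be the map of Definition 1 at this point, and put $\hat g=g_0*\phi_h$. Since $\nabla g_0$ is bounded and Lipschitz, (i) holds. Taylor's formula gives $\|(g_0-\hat g)(h\,\cdot)\|_{\mathcal H^{\beta+1}}\le Ch^{\beta+1}$.

Let $\mathcal N\in\mathcal C_n$. It contains $0$ and is at Hausdorff distance at most $h$ from $\mathcal M_0$. For a unit vector $w\in T_0\mathcal N$, the point $\sqrt h\,w$ is within $Ch$ of $\mathcal N$, hence of $\mathcal M_0$, hence of $T_0\mathcal M_0$. The two tangent spaces therefore make an angle $O(\sqrt h)$. For small $\tau$, the inverse function theorem gives a graph representation $g\in\mathcal H_C^{\beta+1}$ with slope at most $1/10$.

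Every point of $B^d(0,11\tau/2)$ is within $h$ of a zero of $g-g_0$, namely the projection of a sample point. We use the standard argument for functions with scattered zeros (see Narcowich et al., 2005).

Let $Q$ be the Taylor polynomial of degree $k$ of $g-g_0$ at $x\in B^d(0,5\tau)$. Let $B=B^d(x,Rh)$ with $R\ge2$. Each point of $B$ is within $2h$ of a zero in $\overline B$, at which $|Q|\le C(Rh)^{\beta+1}$. Equivalence of norms on polynomials gives $\sup_B\|\nabla Q\|\le C(Rh)^{-1}\sup_B|Q|$. Hence
$$\sup_B|Q|\le C(Rh)^{\beta+1}+\frac CR\sup_B|Q| .$$
Taking $R$ to be a large constant yields $\sup_B|Q|\le Ch^{\beta+1}$. Thus $\|\nabla^j(g-g_0)(x)\|\le Ch^{\beta+1-j}$ for $j\le k$. Together with $g-g_0\in\mathcal H_C^{\beta+1}$, this proves (ii). ∎

### A.2 Proof of Lemma 6

Let $Wf=f-f*\phi_\rho$ and $\tilde f=f-W^2f$. Thus $\tilde f$ is a convolution of $f$ with a smooth kernel at scale $\rho$. We have
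$$\|Wf\|_\infty+\|f-\tilde f\|_\infty\le C\rho^\beta,\qquad\|\nabla^j\tilde f\|_\infty\le C\rho^{(j\wedge\beta)-j}\quad(j\le2k).\tag{6}$$
Let $\tilde I$ be defined like $I$, with $\tilde f$ in place of $f$.

*Step 1: comparing $I$ and $\tilde I$.* The operator $W$ is self-adjoint and commutes with $A_t$. By Taylor's formula,
$$I(t)-\tilde I(t)=\int W\big[\chi\nabla F(A_tf)\big]\cdot W[A_tf]\,dx+O(R^d\rho^{2\beta}).$$
Both functions in brackets belong to $\mathcal H_C^\beta$, and the first is supported in a ball of radius $R$. Therefore $|I(t)-\tilde I(t)|\le CR^d\rho^{2\beta}$ for all $t$.

*Step 2: differentiating $\tilde I$.* By the chain rule, $\tilde I^{(2k)}(t)$ is a finite sum of integrals. Each integrand is a product of $\chi$, a derivative of $F$ evaluated at $A_t\tilde f$, and components of $\partial_t^{j_i}A_t\tilde f$, where $\sum_ij_i=2k$.

A component of $\partial_t^jA_t\tilde f$ equals $\partial_w^j$ applied to a weighted average of translates of $\tilde f$. Call such an expression a factor of order $j$. By (6), it is $O(\rho^{(j\wedge\beta)-j})$. The function $\partial_w^j\chi$ obeys the same bound, and we count it as a factor of order $j$ too.

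If one factor has order $j>k$, integrate by parts $j-k$ times in the direction $w$ to lower its order to $k$. In every resulting term, the orders still sum to $2k$, and none exceeds $k$. For $j\le k$ we have $j\wedge\beta\ge j\beta/k$, so $\sum_i(j_i\wedge\beta)\ge2\beta$. Consequently
$$\|\tilde I^{(2k)}\|_\infty\le CR^d\rho^{2\beta-2k}.$$
The difference of order $2k$ and step $\rho$ of $\tilde I$ is at most $\rho^{2k}\|\tilde I^{(2k)}\|_\infty$. Step 1 completes the proof. ∎

### A.3 Proof of Proposition 7

It suffices to treat each $\chi_l\varphi$ and add the statistics. So assume that $\varphi$ is supported in $B^p(0,2\tau)$, in the coordinates of Lemma 5. Let $G(x)=(x,g(x))$ parametrize $\mathcal M$, and let $S$ be the image of $\hat G(x)=(x,\hat g(x))$. Integrals over $S$ and $\mathcal M$ are taken with respect to volume.

*Step 1: projection on the pilot surface.* By Lemma 5(i) and Federer (1959, Theorem 4.18), $S$ has reach at least $c$. Let $\pi$ be the nearest-point projection on $S$, and put $u(z)=z-\pi(z)$. Let $P(z)$ be the orthogonal projector on $(T_{\pi(z)}S)^\perp$.

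Let $\mathsf S_{u(z)}$ be the shape operator of $S$ at $\pi(z)$ in the direction $u(z)$; its norm is at most $C|u(z)|$. The derivative of the projection is (Leobacher and Steinicke, 2021)
$$\nabla\pi(z)=(\mathrm{Id}-\mathsf S_{u(z)})^{-1}(\mathrm{Id}-P(z)).\tag{7}$$
In particular, $P\nabla u=P$. Also
$$D(z):=\det(\mathrm{Id}-\mathsf S_{u(z)})^{-1}=\det(\nabla\pi(z)+P(z))=1+O(|u(z)|).$$

The dilated surface $S/h$ is the graph of a map whose derivatives of every positive order are bounded uniformly in $h$, and its reach exceeds $2$. By the implicit function theorem, within distance $h$ of $S$, the derivatives of order $j$ of $\nabla u$, $P$ and $D$ are $O(h^{-j})$.

Put $v=u\circ G$. Since $u\circ\hat G=0$,
$$v=\int_0^1\nabla u\big(\hat G+t(G-\hat G)\big)(G-\hat G)\,dt .$$
Lemma 5(ii) therefore gives, on $B^d(0,5\tau/h)$,
$$\|v(h\,\cdot)\|_{\mathcal H^{\beta+1}}\le Ch^{\beta+1}.\tag{8}$$

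*Step 2: expansion of the integral.* For $z=G(x)$, let $\vartheta_1,\dots,\vartheta_d$ be the principal angles between $T_z\mathcal M$ and $T_{\pi(z)}S$. For an orthonormal basis $(w_i)$ of $T_z\mathcal M$, set
$$E(z)=\sum_i\sin^2\vartheta_i=\sum_i|P(z)w_i|^2 .$$
Since $P\nabla G=P\nabla v$, (8) gives $E\le Ch^{2\beta}$. By (7), the Jacobian of $\pi|_{\mathcal M}$ is
$$D\prod_i\cos\vartheta_i=D\big(1-\tfrac12E+O(h^{4\beta})\big).$$

The first $d$ coordinates of $\pi\circ G=G-v$ form a map that is $C^1$-close to the identity. Thus $\pi\circ G$ is injective on $B^d(0,5\tau)$, and its image contains $S\cap\operatorname{supp}\varphi$.

Define $\varphi^\pi=(\varphi\circ\pi)D$ at the points of $B^p(0,3\tau)$ within distance $h$ of $S$, and $\varphi^\pi=0$ elsewhere. The area formula yields
$$\int_{\mathcal M}\varphi=\int_S\varphi+\int_{\mathcal M}(\varphi-\varphi^\pi)+\frac12\int_{\mathcal M}\varphi^\pi E+O(s^dh^{4\beta}).\tag{9}$$
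The remainder is $O(s^d\varepsilon(s))$. Indeed, $\kappa<2\beta/d$, so $h^{2\beta}\le Cn^{-\kappa}\le CN_s^{-\kappa}$.

*Step 3: the first two terms.* Put
$$\hat A=\int_S\varphi,\qquad\hat B=\frac1n\sum_i(\varphi-\varphi^\pi)(X_i').$$
On $\mathcal M$, the function $\varphi-\varphi^\pi$ is $O(h^{\beta+1}/s)$, and its support has volume $O(s^d)$. So $V_{\mathcal M}\hat B$ is unbiased for the second term of (9). Its standard deviation is at most $Cs^{d-1}h^{\beta+1}N_s^{-1/2}$.

*Step 4: the third term.* Take a smooth function $\Theta$, supported in $[-1,1]$, with $\int_{\mathbb R^d}\Theta(|w|^2)|w|^2dw=d$. Let $r=n^{-1/d}N_s^{-1/(4\beta+d)}\le h$. Define
$$U_t(z,z')=\varphi^\pi(z)\,t^{-d-2}\,\Theta\Big(\frac{|z'-z|^2}{t^2}\Big)\big|P(z)\big(u(z')-u(z)\big)\big|^2,$$
$$U=\sum_{j=1}^{2k}(-1)^{j+1}\binom{2k}jU_{jr},\qquad\hat Q=\frac1{2n(n-1)}\sum_{i\ne i'}U(X'_i,X'_{i'}).$$

By (8), $|U|\le Ch^{2\beta}r^{-d}$ on $\mathcal M\times\mathcal M$. Moreover, $U$ vanishes unless $|z-z'|\le2kr$ and both points lie in a fixed ball of radius $Cs$. Hoeffding's variance formula gives
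$$\operatorname{Var}\hat Q\le Ch^{4\beta}\Big(\frac{s^d}n+\frac{s^d}{n^2r^d}\Big)\le C\big(s^dh^{2\beta}N_s^{-\kappa}\big)^2 .$$

For the bias, let $J=\det(\mathrm{Id}+\nabla g^\top\nabla g)^{1/2}$. Substitute $z=G(x)$ and $z'=G(x+tw)$, and let a bar denote the average over the segment $[x,x+tw]$. Then $\mathcal I(t):=\iint_{\mathcal M\times\mathcal M}U_t$ equals
$$\int_{|w|\le1}\int\varphi^\pi(G(x))\,J(x)J(x+tw)\,\Theta\big(|\overline{\nabla G}\,w|^2\big)\,\big|P(G(x))\overline{\nabla v}\,w\big|^2\,dx\,dw .$$
This expression also makes sense at $t=0$. There, the identity $P\nabla v=P\nabla G$ and the change of variable $w\mapsto\nabla G(x)w\in T_z\mathcal M$ give $\mathcal I(0)=\int_{\mathcal M}\varphi^\pi E$.

By Step 1 and $s\ge h$, the map
$$f=\big(\varphi^\pi\circ G,\ P\circ G,\ \nabla g,\ h^{-\beta}\nabla v\big)(h\,\cdot)$$
is bounded in $\mathcal H^\beta(B^d(0,5\tau/h))$. Cutting it off outside $B^d(0,4\tau/h)$ does not affect $\mathcal I(t)$ for $t\le2kr$.

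Apply Lemma 6 for each $w$, with $\rho=r/h$, $R=Cs/h$, and $\chi=1$ on the support of the first component of $f$. We obtain
$$\Big|V_{\mathcal M}^2\,\mathbb E'\hat Q-\frac12\int_{\mathcal M}\varphi^\pi E\Big|\le Ch^{d+2\beta}\Big(\frac sh\Big)^d\Big(\frac rh\Big)^{2\beta}=Cs^dr^{2\beta}\le Cs^dh^{2\beta}N_s^{-\kappa}.$$

These estimates and (9) give the bound on $\mathbb E'|R_{\mathcal M}(\varphi)|$. Finally, the quantities estimated by $\hat B$ and $\hat Q$ lie in $[-Ch^\beta s^d,Ch^\beta s^d]$. Projecting both statistics on this interval can only reduce their errors. ∎

## Appendix B. Proofs of the lower bounds (Section 3.4)

### B.1 Reductions

Fix a smooth closed hypersurface of $\mathbb R^{d+1}\subset\mathbb R^p$ whose intersection with $[-2,2]^{d+1}$ is $[-2,2]^d\times\{0\}$. Points of $\mathbb R^{d+1}$ are written $(x,y)$.

For a smooth function $g$ supported in $[0,1]^d$, let $\mathcal M_g$ be obtained by replacing the flat piece with the graph of $g$. We choose $K_0$ so that $\mathcal M_g\in\mathcal C$ whenever $\|g\|_{\mathcal H^{\beta+1}}\le1$. Fix also a nonzero smooth function $b$ with values in $[0,1]$ and compact support in $(0,1)^d$.

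First, it suffices to bound from below the risk for estimating $\mathrm{vol}_{\mathcal M_g}$ by measures of mass at most $C$. To see this, take a smooth compactly supported $\varphi_0$ that vanishes on $[-2,2]^{d+1}$ and has integral $1$ on the hypersurface. Then $\int\varphi_0\,d\mu_{\mathcal M_g}=1/V_{\mathcal M_g}$. Given $\hat\mu$, set
$$\hat V=\Big(\int\varphi_0\,d\hat\mu\ \vee\ \inf_{\mathcal M\in\mathcal C}V_{\mathcal M}^{-1}\Big)^{-1}.$$
Then $|\hat V-V_{\mathcal M_g}|\le Cd_\gamma(\hat\mu,\mu_{\mathcal M_g})$, and so $d_\gamma(\hat V\hat\mu,\mathrm{vol}_{\mathcal M_g})\le Cd_\gamma(\hat\mu,\mu_{\mathcal M_g})$.

Second, we may replace the sample by a Poisson process of intensity $C_1n\,\mathrm{vol}_{\mathcal M_g}$. For $C_1$ large, this process has at least $n$ points except with probability $e^{-cn}$. Given their number, its points are independent with law $\mu_{\mathcal M_g}$.

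### B.2 Proof of Proposition 8

Divide $[0,1]^d$ into cells of side $\ell\asymp n^{-1/d}$. Take independent uniform signs $\sigma_i$, and let
$$g_\sigma=c\ell^{\beta+1}\sum_i\sigma_i\,b(\cdot/\ell-i).$$
The area element does not depend on $\sigma$. Hence the cells are empty independently of one another and of $\sigma$, each with probability at least $c$.

Obtain $\sigma'$ by resampling the signs of the empty cells. The data have the same joint law with $\sigma'$ as with $\sigma$. By the triangle inequality, the Bayes risk is at least
$$\tfrac12\,\mathbb E\,d_\gamma(\mathrm{vol}_{\mathcal M_{g_\sigma}},\mathrm{vol}_{\mathcal M_{g_{\sigma'}}}).$$
The variables $\sigma_i-\sigma_i'$ are independent, symmetric, and nonzero with probability at least $c$.

Let $\zeta$ be smooth and compactly supported, with $\zeta(y)=y$ on $[-1,1]$. We use three test functions, each of $\mathcal H^\gamma$ norm at most $C$.

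- The function $\ell^\gamma\zeta(y/\ell)\sum_i(\sigma_i-\sigma_i')b(x/\ell-i)$ separates the measures by at least $c\ell^{\beta+\gamma+d}\sum_i(\sigma_i-\sigma_i')^2$. The expectation is at least $c\ell^{\beta+\gamma}$.
- The function $\zeta(y)$ separates them by at least $c\ell^{\beta+1+d}|\sum_i(\sigma_i-\sigma_i')|$. By Khintchine's inequality, the expectation is at least $c\ell^{\beta+1+d/2}$.
- For $\gamma\le1$, the function $1\wedge\operatorname{dist}(\cdot,\mathcal M_{g_{\sigma'}})^\gamma$ separates them by at least $c\ell^{(\beta+1)\gamma+d}\#\{i:\sigma_i\ne\sigma_i'\}$. The expectation is at least $c\ell^{(\beta+1)\gamma}$.

For $\gamma>1$, the third bound follows from the first. ∎

### B.3 Two corrugations in one cell

We work in the unit cell $[0,1]^d$ and write $L=\log n$. Let $\chi$ be smooth, compactly supported in $(0,1)^d$, and equal to $1$ on $[1/4,3/4]^d$. With independent standard Gaussian variables $\xi_\alpha$, define
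$$\Xi(x)=\chi(x)\sum_{\alpha\in\mathbb N^d}2^{-|\alpha|}\xi_\alpha x^\alpha.\tag{10}$$
Each Hölder norm of $\Xi$ is bounded by a sum of the $|\xi_\alpha|$ with summable weights. It is therefore sub-Gaussian.

Let $\rho\le1/4$ be a power of $1/2$, and divide $[1/4,3/4]^d$ into subcells $\rho(j+[0,1]^d)$. Take uniform phases $\omega_j\in[0,2\pi)$, independent of one another and of $\Xi$. For $\theta\in\{0,1\}$, set
$$Z(x)=\rho^{\beta+1}\sum_jb(x/\rho-j)\cos\big(\theta x^{(1)}/\rho+\omega_j\big).$$
This field is centered and satisfies
$$\|Z\|_\infty\le\rho^{\beta+1},\qquad\|\nabla Z\|_\infty\le C\rho^\beta,\qquad\|Z\|_{\mathcal H^{\beta+1}}\le C .$$
If no two of the points $x_1,\dots,x_m$ share a subcell, then the law of $(Z(x_i))_i$ does not depend on $\theta$.

Let $\mathbb P_\theta$ be the law of a Poisson process of intensity $\nu$ times the volume measure on the graph of $\delta(\Xi+Z)$, averaged over $\Xi$ and $Z$. Write $H^2$ for the squared Hellinger distance $\int(\sqrt{p_0}-\sqrt{p_1})^2$.

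**Lemma 10.** *If $d\ge4$, $\nu\le L^{-2}$, $0<\delta\le1$ and $\rho\ge1/n$, then*
$$H^2(\mathbb P_0,\mathbb P_1)\le C\big(\rho^{4\beta+d}+\delta^4\rho^{4\beta}\big).$$

*Proof. Step 1: a likelihood.* Let $\Pi$ be the law of a Poisson process of intensity $\nu$ on $[0,1]^d$, and put $\Phi(w)=(1+|w|^2)^{1/2}$. Given $\Xi+Z=f$, the projected configuration $\mathbf x=\{x_1,\dots,x_m\}$ has density
$$\mathcal L(\mathbf x,f)=\exp\Big(-\nu\int(\Phi(\delta\nabla f)-1)\Big)\prod_i\Phi(\delta\nabla f(x_i))$$
with respect to $\Pi$.

Define the interpolant
$$\Lambda(x)=\chi(x)\sum_iZ(x_i)\prod_{j\ne i}\frac{\langle x-x_j,x_i-x_j\rangle}{|x_i-x_j|^2}.$$
It depends linearly on $(Z(x_i))_i$. Since $\chi=1$ on the support of $Z$, we have $\Lambda(x_i)=Z(x_i)$.

Identify functions of the form (10) with their coefficient sequences, and use the $\ell^2$ product and norm for these sequences. The sequence of $\Lambda$ has finite support. The sum of the absolute values of the coefficients of a polynomial is submultiplicative, so
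$$|\Lambda|\le T(\mathbf x):=C^m\rho^{\beta+1}\sum_i\prod_{j\ne i}|x_i-x_j|^{-1},\qquad\|\nabla\Lambda\|_\infty\le C|\Lambda| .$$

The observed points are a function of $(\mathbf x,\Xi+\Lambda)$. It therefore suffices to compare the two laws of this pair. By the Gaussian shift formula, their densities with respect to $\Pi\otimes\mathrm{Law}(\Xi)$ are
$$p_\theta(\mathbf x,\xi)=\mathbb E_\theta F(1,1),$$
where $\mathbb E_\theta$ integrates over $Z$ only, and
$$F(t_1,t_2)=\exp\Big(t_1\langle\Lambda,\xi\rangle-\tfrac12t_1^2|\Lambda|^2\Big)\,\mathcal L(\mathbf x,\ \xi-t_1\Lambda+t_2Z).$$

*Step 2: expansion on $\{T\le1\}$.* Put $M=1+\|\nabla\xi\|_\infty$ and $\Gamma=|\langle\Lambda,\xi\rangle|/|\Lambda|$, with $\Gamma=0$ if $\Lambda=0$.

The gradients of $\Phi$ and $\log\Phi$ at $w$ have norm at most $1\wedge|w|$, and their Hessians are bounded. Hence, on $[0,1]^2$, we have $F\le e^\Gamma(CM)^m$ and
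$$|\partial_1\log F|\le C(1+m)(1+\Gamma)T,\qquad|\partial_2\log F|\le C(1+m)M\delta^2\rho^\beta .$$
The derivatives $\partial_{11}$, $\partial_{12}$ and $\partial_{22}$ of $\log F$ are bounded by $C(1+m)$ times $T^2$, $\delta^2\rho^\beta T$ and $\delta^2\rho^{2\beta}$ respectively. With $Y=(CM)^{m+2}e^{2\Gamma}$, it follows that
$$|\partial_{11}F|\le YT^2,\qquad|\partial_{12}F|\le Y\delta^2\rho^\beta T,\qquad|\partial_{22}F|\le Y\delta^2\rho^{2\beta}.$$

The value $F(0,0)$ does not depend on $Z$. The gradient $\nabla F(0,0)$ is linear in $Z$, hence centered. Taylor's formula gives
$$|\mathbb E_\theta F(1,0)-F(0,0)|\le T^2\,\mathbb E_\theta Y,$$
$$|\mathbb E_\theta F(1,1)-\mathbb E_\theta F(1,0)|\le\delta^2\rho^\beta(T+\rho^\beta)\,\mathbb E_\theta Y .$$

Let $\mathcal K$ be the event that two points of $\mathbf x$ share a subcell. The quantity $F(1,0)$ depends on $Z$ only through $(Z(x_i))_i$. Outside $\mathcal K$, its expectation is therefore the same for both values of $\theta$. Thus
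$$|p_0-p_1|\le(\mathbb E_0Y+\mathbb E_1Y)\Big(T^2\mathbf 1_{\mathcal K}+\delta^2\rho^\beta(T+\rho^\beta)\Big).$$

We also have $p_0\ge ce^{-M}$. Indeed, $1\le\Phi(w)\le1+|w|$ bounds the factor $\mathcal L$ below by $ce^{-M}$, and $\mathbb E_0e^{\langle\Lambda,\xi\rangle}\ge1$ by Jensen's inequality.

For fixed $(\mathbf x,Z)$, both $M$ and $\Gamma$ are sub-Gaussian under $\mathrm{Law}(\Xi)$, with uniform constants. By Hölder's inequality, the mean of $Y^2e^M$ is at most $w_m:=C^{m+1}m!$. Using $(\sqrt{p_0}-\sqrt{p_1})^2\le(p_0-p_1)^2/p_0$, we get, on $\{T\le1\}$,
$$\int(\sqrt{p_0}-\sqrt{p_1})^2\,d\mathrm{Law}(\Xi)\le Cw_m\Big(T^4\mathbf 1_{\mathcal K}+\delta^4\rho^{2\beta}T^2+\delta^4\rho^{4\beta}\Big).\tag{11}$$
On $\{T>1\}$, we bound the same integral by $\int(p_0+p_1)\,d\mathrm{Law}(\Xi)$. This is the sum of the two densities of $\mathbf x$, so it is at most $2\,\mathbb E(CM)^m\le Cw_m$.

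*Step 3: integration over the points.* Let $\tilde\Pi=w_m\Pi$. It gives mass at most $C(C\nu)^m$ to configurations of $m$ points. Hence its total mass is at most $C$, and $\tilde\Pi(\mathcal K)\le C\rho^d$.

Put $d'=d-1/L$. For every $x_i$ in the cell, $\int_{[0,1]^d}|x-x_i|^{-d'}dx\le CL$. Given $m$, the mean of $T^{d'}$ is therefore at most $(CL)^m\rho^{d'(\beta+1)}$. Since $\nu\le L^{-2}$ and $\rho^{-1/L}\le\exp(1)$, summing over $m$ gives
$$\int(T\wedge1)^d\,d\tilde\Pi\le\int T^{d'}d\tilde\Pi\le C\rho^{d(\beta+1)}.$$

We now use $d\ge4$. The inequalities of Markov and Hölder give
$$\tilde\Pi(T>1)\le C\rho^{d(\beta+1)}\le C\rho^{4\beta+d},\qquad\int(T\wedge1)^2\,d\tilde\Pi\le C\rho^{2\beta+2},$$
$$\int(T\wedge1)^4\mathbf 1_{\mathcal K}\,d\tilde\Pi\le C\rho^{4(\beta+1)}\rho^{d-4}=C\rho^{4\beta+d}.$$
Integrating (11) and adding the contribution of $\{T>1\}$ proves the lemma. ∎

### B.4 Proof of Proposition 9

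We follow Assouad's scheme with mixture hypotheses (see Tsybakov, 2009, Chapter 2). We may assume that $s$ is a power of $1/2$.

*Step 1: the prior.* Let $\ell$ be the largest power of $1/2$ with $\nu:=C_1n\ell^d\le L^{-2}$. Put
$$\delta=\ell^\beta/L,\qquad N=(s/\ell)^d\asymp L^2N_s .$$
For a small constant $c_1$, let $\rho$ be the largest power of $1/2$ with $N(\rho^{4\beta+d}+\delta^4\rho^{4\beta})\le c_1$. Then $1/n\le\rho\le1/4$, and
$$\delta^2\rho^{2\beta}\asymp\delta^2N^{-\kappa}\wedge N^{-1/2}\ge cL^{-C}e_2(s).\tag{12}$$

Divide $[0,1]^d$ into blocks $B$ of side $s$, and each block into $N$ cells of side $\ell$. Give each block an independent uniform bit $\theta_B$. On a cell of $B$ with corner $x_0$, set
$$g(x)=\ell\delta\,(\Xi+Z)\big((x-x_0)/\ell\big).$$
Here $(\Xi,Z)$ is a copy of the pair from Section B.3 with $\theta=\theta_B$. Given the bits, these copies are independent.

The event $\mathcal G=\{\|g\|_{\mathcal H^{\beta+1}}\le1\}$ holds as soon as every copy of $\Xi$ has $\mathcal H^{\beta+1}$ norm at most $cL$. Thus $\mathbb P(\mathcal G^c)\le C\ell^{-d}e^{-cL^2}$, which is smaller than any power of $1/n$.

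After dilation by $1/\ell$, the data above a cell have law $\mathbb P_{\theta_B}$. The squared Hellinger distance is subadditive on products. By Lemma 10, for $c_1$ small, the laws of all the data given $\theta_B=0$ and given $\theta_B=1$ are at total variation distance at most $1/2$.

*Step 2: separation.* Let $x_B$ be the corner of $B$, and define
$$S_B=s^{-d}\int b\big((x-x_B)/s\big)\,\Phi(\nabla g(x))\,dx .$$
We have $\nabla^2\Phi(w)=\mathrm{Id}+O(|w|^2)$, and $Z$ is centered and independent of $\Xi$. Hence, pointwise in the unit cell,
$$\mathbb E\,\Phi(\delta\nabla\Xi+\delta\nabla Z)=\mathbb E\,\Phi(\delta\nabla\Xi)+\frac{\delta^2\rho^{2\beta}}4\sum_j\big(|\nabla b|^2+\theta b^2\big)(\cdot/\rho-j)+O(\delta^4\rho^{2\beta}).$$
Since $\delta\to0$ and $s/\ell\to\infty$, it follows that
$$\mathbb E[S_B\mid\theta_B=1]-\mathbb E[S_B\mid\theta_B=0]\ge c\,\delta^2\rho^{2\beta}.$$

Given $\theta_B$, the variable $S_B$ is a constant plus $N$ independent terms, each of $L^2$ norm at most $C\delta^2/N$. Its conditional standard deviation is thus at most $C\delta^2N^{-1/2}$. By (12), this is $o(\delta^2\rho^{2\beta})$, because $\kappa<1/2$, $N\ge cL^2$ and $\delta\to0$.

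By the total variation bound, any estimator of $\mathbb E[S_B\mid\theta_B]$ has mean error at least a quarter of the gap between the two conditional means. So every statistic $\hat S_B$ satisfies
$$\mathbb E|\hat S_B-S_B|\ge c\,\delta^2\rho^{2\beta}.\tag{13}$$

*Step 3: conclusion.* Let $\zeta_0$ be smooth, supported in $(-2,2)$, and equal to $1$ on $[-1,1]$. Put $\varphi_B(x,y)=b((x-x_B)/s)\zeta_0(y)$. For any choice of signs, $cs^\gamma\sum_B\pm\varphi_B$ belongs to $\mathcal H_1^\gamma$.

Given an estimator $\widehat{\mathrm{vol}}$ of mass at most $C$, set $\hat S_B=s^{-d}\int\varphi_B\,d\widehat{\mathrm{vol}}$. On $\mathcal G$, we have $\mathcal M_g\in\mathcal C$ and
$$d_\gamma(\widehat{\mathrm{vol}},\mathrm{vol}_{\mathcal M_g})\ge cs^{\gamma+d}\sum_B|\hat S_B-S_B| .$$
The right-hand side has a bounded second moment, so $\mathcal G^c$ contributes at most $C\,\mathbb P(\mathcal G^c)^{1/2}$ to its mean. There are $s^{-d}$ blocks. By (13) and (12), the maximal risk is at least
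$$cs^\gamma\delta^2\rho^{2\beta}-C\,\mathbb P(\mathcal G^c)^{1/2}\ge c(\log n)^{-C}s^\gamma e_2(s).$$
The reductions of Section B.1 complete the proof. ∎
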